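# Optimal error bounds for maximum contrast analysis without pure-source samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum contrast analysis (MCA) separates $n$ nonnegative sources from $n$ noiseless linear mixtures by maximizing a determinant. It is known to be exact when every source has a pure sample, that is, when the joint contrast degree $J$ of the sources equals 1. In this paper, we treat every $J>0$. We show that each global solution recovers the sources, up to scaling and permutation, with relative $\ell_1$ error at most $C\log(1/J)/n$. The error is averaged over the convex hull of the normalized source samples, and $C$ is an absolute constant. For $2^{-\lfloor n/2\rfloor}\le J<1$, no separation method can guarantee a better order. We also consider $N\ge 2n$ independent samples from any law at relative entropy $D$ from the uniform law on the simplex. The expected error on these samples is at most $C(D/n+n\log N/N)$. The sources may be dependent and need not have any zero entry.

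**Keywords:** Nonnegative blind source separation; Maximum contrast analysis; Minimum-volume simplex; Entropy

## 1. Introduction

Blind source separation (BSS) seeks unknown signals from their mixtures. In remote sensing and biomedical imaging, the sources and the mixing coefficients are nonnegative, and the sources are often dependent. Nonnegative independent component analysis [2] assumes independence, so geometric methods are often used instead.

One such method is the maximum contrast analysis (MCA) of Yang, Xiang and Xie [1]. It maximizes the joint contrast degree (JCD) $J\in[0,1]$, the normalized volume of the convex hull of the output samples. This is equivalent to Craig's minimum-volume criterion [3]. The identifiability theorem of [1], like the earlier result in [4], gives exact separation when each source has a pure sample. This assumption says precisely that the sources have $J=1$.

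Lin et al. [5] and Fu et al. [6] later proved exact separation under the weaker sufficiently scattered condition (SSC). It requires the hull of the sources to contain the ball inscribed in the simplex, and hence requires exact zeros in every source. Barbarino, Gillis and Saha [7] proved robustness under an expanded SSC, with error measured on the worst column of the mixing matrix. Their admissible perturbation has order $n^{-9/2}$ in general and $n^{-3/2}$ near the pure-source case. These results therefore apply to sources that are very close to sufficiently scattered ones.

A second line of work assumes that the samples are exactly uniform on the simplex [8–10]. In that model, Najafi et al. [9] showed that $O(\varepsilon^{-1}n^2\log(n/\varepsilon))$ samples give total variation error $\varepsilon$ for the minimum-volume estimator. The model leaves no freedom in the dependence between the sources.

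In this paper, we show that the JCD alone controls the error of MCA. For noiseless square mixtures, the relative error averaged over the hull of the sources is at most $C\log(1/J)/n$, with $C$ independent of $n$. The case $J=1$ gives the theorem of [1]. The error still tends to zero when $J=e^{-o(n)}$, and a matching lower bound shows that neither this range nor the rate can be improved by any method. The same argument gives a finite-sample bound for dependent, non-uniform sources. To our knowledge, these are the first dimension-free error bounds for this criterion under only a volume or entropy condition.

The bounds concern average error, and the constant is large and not optimized. They do not imply the exact recovery theorems of [5,6]. They apply to sources that those theorems and [7] do not cover.

Section 2 states the model and the main results, and Section 3 treats random samples. Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

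## 2. Maximum contrast analysis

We use the model of [1], namely $\mathbf X=\mathbf A\mathbf S$. Here $n\ge2$, the source matrix $\mathbf S\in\mathbb R^{n\times N}$ is nonnegative with nonzero columns, and $\mathbf A\in\mathbb R^{n\times n}$ is nonnegative and nonsingular with unit column sums. Dividing each column of $\mathbf X$ and $\mathbf S$ by its sum gives $\tilde{\mathbf X}=\mathbf A\tilde{\mathbf S}$. The columns $\tilde{\mathbf s}^t$ of $\tilde{\mathbf S}$ lie in the simplex $\Delta=\{\mathbf s\ge0:\mathbf 1^{\rm T}\mathbf s=1\}$, and the JCD of [1] is

$$J(\tilde{\mathbf S})=\frac{\operatorname{vol}_{n-1}(\operatorname{conv}\tilde{\mathbf S})}{\operatorname{vol}_{n-1}(\Delta)} .$$

We assume that $J(\tilde{\mathbf S})>0$, which means that $\mathbf S$ has rank $n$. The MCA problem is

$$\text{Maximize: } |\det\mathbf W|\qquad\text{s.t. }\ \mathbf 1^{\rm T}\mathbf W=\mathbf 1^{\rm T},\quad \mathbf W\tilde{\mathbf X}\ge0. \tag{1}$$

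Since $\mathbf A^{-1}$ is feasible, every optimal solution $\hat{\mathbf W}$ satisfies $|\det(\hat{\mathbf W}\mathbf A)|\ge1$.

For a probability law $\mu$ on $\Delta$, we measure the error of the overall system $\mathbf G=\mathbf W\mathbf A$ by

$$\operatorname{err}_\mu(\mathbf G)=\inf_{\boldsymbol\Lambda,\mathbf P}\int\|\boldsymbol\Lambda\mathbf P\mathbf G\mathbf s-\mathbf s\|_1\,d\mu(\mathbf s).$$

Here $\mathbf P$ is a permutation matrix and $\boldsymbol\Lambda$ is a positive diagonal matrix, the two indeterminacies of BSS. This is a relative error, because $\|\mathbf s\|_1=1$. Throughout, $C$ denotes an absolute constant whose value may change, and $a\lesssim b$ means $a\le Cb$.

The analysis rests on an inequality for the differential entropy $h$. A nonnegative random vector in $\mathbb R^n$ with unit means has entropy at most $n$, with equality for independent exponential coordinates. The following theorem says that a linear map between two nearly extremal vectors acts nearly as a permutation.

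**Theorem 1.** *Let $\mathbf G$ be nonsingular. Let $\mathbf s$ and $\mathbf y=\mathbf G\mathbf s$ be nonnegative random vectors in $\mathbb R^n$ with finite entropies and with $\mathbb Es_i=\mathbb Ey_i=1$ for all $i$. Put $K=(n-h(\mathbf s))+(n-h(\mathbf y))$. Then, for some permutation matrix $\mathbf P$,*

$$\mathbb E\|\mathbf P\mathbf y-\mathbf s\|_1\le CK .$$

**Proof.** See Appendix A. □

No bound on the norm of $\mathbf G$ is assumed, and $K$ may be as large as a small multiple of $n$. To transfer the inequality to $\Delta$, let $D(\mu)$ be the relative entropy of $\mu$ with respect to the uniform law on $\Delta$.

**Lemma 1.** *Let $D(\mu)<\infty$. Let $\mathbf G$ be nonsingular, with $\mathbf G\mathbf s\ge0$ and $\mathbf 1^{\rm T}\mathbf G\mathbf s\le1$ for $\mu$-almost every $\mathbf s$. Put $\kappa=2D(\mu)-\log|\det\mathbf G|$. Then there are $\mathbf P$ and $\boldsymbol\Lambda$, with diagonal entries in $(0,4]$, such that*

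$$\int\|\boldsymbol\Lambda\mathbf P\mathbf G\mathbf s-\mathbf s\|_1d\mu\le \frac{C\kappa}{n},\qquad \int\|\mathbf P\mathbf G\mathbf s-\mathbf s\|_1d\mu\le C\sqrt{\frac{\kappa}{n}} .$$

**Proof.** See Appendix B. □

Let $\mu_{\mathbf S}$ be the uniform law on $\operatorname{conv}\tilde{\mathbf S}$. Then $D(\mu_{\mathbf S})=\log(1/J(\tilde{\mathbf S}))$, and we obtain the main identifiability theorem.

**Theorem 2.** *Let $J=J(\tilde{\mathbf S})>0$. Every optimal solution $\hat{\mathbf W}$ of (1) satisfies*

$$\operatorname{err}_{\mu_{\mathbf S}}(\hat{\mathbf W}\mathbf A)\le C\,\frac{\log(1/J)}{n}. \tag{2}$$

*Without rescaling the outputs,*

$$\min_{\mathbf P}\int\|\mathbf P\hat{\mathbf W}\mathbf A\mathbf s-\mathbf s\|_1\,d\mu_{\mathbf S}\le C\sqrt{\frac{\log(1/J)}{n}}. \tag{3}$$

*Both bounds hold for every nonsingular feasible $\mathbf W$ if $J$ is replaced by $J(\tilde{\mathbf S})J(\mathbf W\tilde{\mathbf X})$.*

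**Proof.** See Appendix B. □

For $J=1$, (3) shows that $\hat{\mathbf W}\mathbf A$ is a permutation matrix, which is Theorem 2 of [1]. The last assertion shows that exact optimization is unnecessary. Missing the optimal determinant by a factor $e^{-\varepsilon n}$ adds only $C\varepsilon$ to the bound (2).

The rate in (2) is optimal, even among methods unrelated to MCA.

**Theorem 3.** *Let $n\ge2$ and $2^{-\lfloor n/2\rfloor}\le J_0<1$. There is a mixture matrix with two factorizations $\mathbf X=\mathbf A\mathbf S$ in the above model, both with $J(\tilde{\mathbf S})\ge J_0$, such that every matrix $\mathbf W$ satisfies*

$$\operatorname{err}_{\mu_{\mathbf S}}(\mathbf W\mathbf A)\ge\frac{\log(1/J_0)}{12\,n}$$

*for at least one of them.*

**Proof.** See Appendix C. □

Thus a condition $J(\tilde{\mathbf S})\ge J_0(n)$ guarantees vanishing error as $n\to\infty$ if and only if $J_0(n)=e^{-o(n)}$.

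## 3. Analysis for random samples

The hull of a moderate number of random samples can have very small volume. In this setting, the entropy of the source law takes the place of the JCD, and the error can be measured on the samples themselves. Let $\hat\mu$ be the empirical law of $\tilde{\mathbf s}^1,\dots,\tilde{\mathbf s}^N$.

**Theorem 4.** *Let $\tilde{\mathbf s}^1,\dots,\tilde{\mathbf s}^N$ be independent samples from a law $\mu$ on $\Delta$ with $D(\mu)<\infty$, and let $N\ge2n$. Every measurable choice of an optimal solution $\hat{\mathbf W}$ of (1) satisfies*

$$\mathbb E\operatorname{err}_{\hat\mu}(\hat{\mathbf W}\mathbf A)\le C\left(\frac{D(\mu)}{n}+\frac{n\log N}{N}\right).$$

**Proof.** See Appendix D. □

For example, the density of $\mu$ may be any function bounded by $e^{\varepsilon n}$ times the uniform density. Then the expected error is $O(\varepsilon)$ once $N/\log N\ge n/\varepsilon$, whatever the dependence between the sources. We do not claim that the factor $\log N$ is necessary.

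## 4. Examples

### 4.1. Separating sources with nearly pure samples

Let $p_i=\max_t\tilde s_{it}$. The contrast degree of the $i$th source in [1] is $CD_i=(np_i-1)/(n-1)$ whenever this number is nonnegative. Suppose that all $CD_i\ge3/4$. The samples attaining the $p_i$ form a diagonally dominant matrix, whose determinant is at least $\prod_i(2p_i-1)$ by Ostrowski's inequality [11]. Hence $\log(1/J)\le4\sum_i(1-p_i)$, and (2) gives

$$\operatorname{err}_{\mu_{\mathbf S}}(\hat{\mathbf W}\mathbf A)\le\frac Cn\sum_{i=1}^n(1-CD_i).$$

A small constant impurity is therefore tolerated for all $n$. The bounds of [7] use a different error measure. They treat such an impurity as a perturbation, which must decay polynomially with $n$.

### 4.2. Separating sources that are neither pure nor sparse

Fix $0<\varepsilon\le1/2$ and let $t=\log(2n)/(n-1)$. Under the uniform law on $\Delta$, each coordinate exceeds $t$ with probability at most $1/(2n)$. So the polytope $\{\mathbf s\in\Delta:\max_is_i\le t\}$ has relative volume at least $1/2$.

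Shrink this polytope towards $\mathbf 1/n$ by the factor $1-\varepsilon$. Next take $m\le\min\{n/2,\varepsilon n/\log n\}$ disjoint pairs of coordinates. In each pair, keep the sum and divide the difference by $n$. Use the vertices of the resulting polytope as source samples.

All source entries now lie between $\varepsilon/n$ and $O(\log n/n)$, and $m$ pairs of sources almost coincide. There are no zero entries, so the SSC fails. Nevertheless, $J\ge\frac12(1-\varepsilon)^{n-1}e^{-\varepsilon n}$, and the error in (2) is $O(\varepsilon+1/n)$.

### 4.3. Averaging the error

Let $0<\theta\le1/4$. Obtain $\tilde{\mathbf S}$ from the identity matrix by replacing its first $2\times2$ block with

$$\begin{bmatrix}1-\theta&\theta\\ \theta&1-\theta\end{bmatrix}. \tag{4}$$

Then $\log(1/J)\le4\theta$, and the MCA output is a permutation matrix. The first sample has error at least $\theta$ under every scaling and permutation. Thus the average in (2) cannot be replaced by a maximum over samples.

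## 5. Conclusion

For noiseless square mixtures, the optimal worst-case error at JCD at least $J$, averaged over the source hull, has order $\log(1/J)/n$ in the range $J\ge2^{-\lfloor n/2\rfloor}$. MCA attains this order, and the pure-source theorem is the endpoint $J=1$. For independent samples, the entropy of the source law gives a corresponding bound. These results concern the criterion (1), and they do not address the convergence of algorithms for solving it.

## Appendix A

### A.1. Preliminaries

For a nonnegative random vector $\boldsymbol\xi$, let $\mathrm{KL}(\boldsymbol\xi)=\sum_i\mathbb E\xi_i-h(\boldsymbol\xi)$. This is its relative entropy with respect to independent standard exponentials. Thus $K=\mathrm{KL}(\mathbf s)+\mathrm{KL}(\mathbf y)$. We write $I(\cdot\,;\cdot)$ for mutual information, $\|\cdot\|$ for the Euclidean or operator norm, and $t_\pm=\max(\pm t,0)$.

We use the chain rule, data processing, superadditivity of relative entropy with respect to product laws, and the variational inequalities

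$$h(\boldsymbol\xi)\le\mathbb EF(\boldsymbol\xi)+\log\!\int e^{-F},\qquad \mathbb EF(\boldsymbol\xi)\le \mathrm{KL}(\boldsymbol\xi\,\|\,\boldsymbol\zeta)+\log\mathbb Ee^{F(\boldsymbol\zeta)}. \tag{5}$$

We also use four published results.

**(a)** Linear images and independent sums of log-concave vectors are log-concave. A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ [12]. Such a variable therefore satisfies $\Pr(|\xi|\ge\sigma/4)\ge1/2$ and $\sigma\le8\mathbb E|\xi|$.

**(b)** Suppose that $\boldsymbol\zeta$ has independent coordinates with densities at most 1, and that $\mathbf U$ has $k$ orthonormal columns. Then $\mathbf U^{\rm T}\boldsymbol\zeta$ has density at most $C^k$ [13].

**(c)** A random vector at relative entropy $\kappa$ from the standard Gaussian law can be coupled to that law with mean squared distance at most $2\kappa$ [14]. Let $\rho$ be the exponential law conditioned on $[0,50]$. It is the image of the Gaussian law under an increasing Lipschitz map. So the same statement holds for products of $\rho$, with $C\kappa$ in place of $2\kappa$.

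**(d)** Let $f\ge0$ be even and log-concave. If $\boldsymbol\gamma,\boldsymbol\gamma'$ are centered Gaussian vectors with $\operatorname{Cov}\boldsymbol\gamma\succeq\operatorname{Cov}\boldsymbol\gamma'$, then $\mathbb Ef(\boldsymbol\gamma)\le\mathbb Ef(\boldsymbol\gamma')$ [15].

The next lemma uses a standard comparison of entropies for log-concave densities; see [16].

**Lemma 2.** *Let $\boldsymbol\xi\ge0$ with $\mathrm{KL}(\boldsymbol\xi)<\infty$, and let $\mathbf U$ have $k$ orthonormal columns. Let $\mathbf x\in\mathbb R^k$ be zero or log-concave, independent of $\boldsymbol\xi$, with $\mathbb E\|\mathbf x\|^2\le k$. Then*

$$h(\mathbf U^{\rm T}\boldsymbol\xi)\ge-\mathrm{KL}(\boldsymbol\xi)-Ck,\qquad h(\mathbf U^{\rm T}\boldsymbol\xi+\mathbf x)\le\mathrm{KL}(\boldsymbol\xi)+Ck .$$

**Proof.** Let $\boldsymbol\zeta$ have independent standard exponential coordinates. The first bound follows from (b), because $\mathrm{KL}(\mathbf U^{\rm T}\boldsymbol\xi\|\mathbf U^{\rm T}\boldsymbol\zeta)\le\mathrm{KL}(\boldsymbol\xi)$.

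The density $p$ of $\mathbf U^{\rm T}\boldsymbol\zeta+\mathbf x$ is log-concave, and its covariance has trace at most $2k$. Its entropy is thus at most $Ck$, so $p(\mathbf v_0)\ge e^{-Ck}$ for some $\mathbf v_0$. Integrating $p((\mathbf v+\mathbf v_0)/2)\ge\sqrt{p(\mathbf v)p(\mathbf v_0)}$ gives $\int\sqrt p\le e^{Ck}$. Both inequalities in (5), with $F=-\frac12\log p$, now give

$$h(\mathbf U^{\rm T}\boldsymbol\xi+\mathbf x)\le\mathrm{KL}(\boldsymbol\xi)+2\log\!\int\!\sqrt p.\qquad\square$$

For the rest of this appendix, assume the hypotheses of Theorem 1. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $\mathbf G$. Apply Lemma 2 to the projections of $\mathbf y$ and $\mathbf s$ on the first $k$ left and right singular vectors, respectively. Their entropies differ by $\sum_{j\le k}\log\sigma_j$. So, for an absolute constant $C_1>0$,

$$\sum_{j\le k}\log\sigma_j\le K+C_1k\qquad(0\le k\le n). \tag{6}$$

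Consequently, at most $K$ singular values exceed $C_0=e^{C_1+1}$. Let $\mathbf U$ contain the corresponding left singular vectors, and put $\mathbf B=(\mathbf I-\mathbf U\mathbf U^{\rm T})\mathbf G$. Then

$$\|\mathbf B\|\le C_0,\qquad\operatorname{rank}(\mathbf G-\mathbf B)\le K.$$

The hypotheses are symmetric in $\mathbf s$ and $\mathbf y$, so everything proved for $\mathbf G$ also holds for $\mathbf G^{-1}$.

### A.2. Splitting the sources

Fix a nonempty proper index set $\mathcal I$. We take conditionally independent copies twice, as in entropy arguments for Sidorenko's inequality [17].

1. Given $\mathbf s_{\mathcal I^c}$, draw a conditionally independent copy $\mathbf s'_{\mathcal I}$ of $\mathbf s_{\mathcal I}$.
2. Given $(\mathbf s_{\mathcal I},\mathbf s'_{\mathcal I})$, draw a conditionally independent copy $\mathbf s'_{\mathcal I^c}$ of $\mathbf s_{\mathcal I^c}$.

The four vectors

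$$\mathbf s^0=\mathbf s,\quad\mathbf s^1=(\mathbf s'_{\mathcal I},\mathbf s_{\mathcal I^c}),\quad\mathbf s^2=(\mathbf s_{\mathcal I},\mathbf s'_{\mathcal I^c}),\quad\mathbf s^3=\mathbf s'$$

all have the law of $\mathbf s$. Every coordinate has unit mean, so the chain rule gives

$$h(\mathbf s,\mathbf s')=4h(\mathbf s)-2h(\mathbf s_{\mathcal I^c})-h(\mathbf s_{\mathcal I},\mathbf s'_{\mathcal I})\ge2n-4\,\mathrm{KL}(\mathbf s). \tag{7}$$

Put $\mathbf y^l=\mathbf G\mathbf s^l$, $\mathbf d^1=\mathbf y^0-\mathbf y^1$ and $\mathbf d^2=\mathbf y^0-\mathbf y^2$.

**Lemma 3.** $\ \sum_i\mathbb E\min(|d^1_i|,|d^2_i|)\le2K$.

**Proof.** Let $\mathbf d=\mathbf d^1+\mathbf d^2=\mathbf G(\mathbf s-\mathbf s')$. The coordinatewise minimum of the four nonnegative vectors $\mathbf y^l$ is

$$\mathbf z=\tfrac12\mathbf G(\mathbf s+\mathbf s')-\tfrac12(|\mathbf d^1|+|\mathbf d^2|)\ge0 .$$

Both $\mathbf d^1$ and $\mathbf d^2$ are functions of $\mathbf d$. Hence $(\mathbf s,\mathbf s')\mapsto(\mathbf d,\mathbf z)$ is a linear map with absolute determinant $|\det\mathbf G|^2$, followed by a volume-preserving shear. Since $\log|\det\mathbf G|=\mathrm{KL}(\mathbf s)-\mathrm{KL}(\mathbf y)$, (7) gives $h(\mathbf d,\mathbf z)\ge2n-2K$.

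On the other hand, $e^{-|d|-2z}$ is a probability density on $\mathbb R\times\mathbb R_+$. By (5),

$$h(\mathbf d,\mathbf z)\le\sum_i\mathbb E(|d_i|+2z_i)=2n-\sum_i\mathbb E\big(|d_i^1|+|d_i^2|-|d_i^1+d_i^2|\big).$$

The last sum is therefore at most $2K$. Exchanging $\mathbf s_{\mathcal I^c}$ and $\mathbf s'_{\mathcal I^c}$ preserves the joint law, fixes $\mathbf d^1$ and reverses $\mathbf d^2$. Averaging the two versions of the summand gives $\min(|d_i^1|,|d_i^2|)$. □

### A.3. Finding the permutation

**Lemma 4.** *The entries of $\mathbf B$ satisfy $\sum_i\big(\sum_jb_{ij}^2-\max_jb_{ij}^2\big)\lesssim K$. At most $CK$ rows of $\mathbf B$ have an entry outside $[-0.05,1.05]$.*

**Proof.** Fix $\mathcal I$ as above and put $\boldsymbol\xi=(\mathbf s,\mathbf s')$. By (7), $\mathrm{KL}(\boldsymbol\xi)\le4K$. For $l=0,1,2$, let $\mathbf q^l=\mathbf U^{\rm T}\mathbf y^l+\boldsymbol\gamma^l$, with independent standard Gaussian noises $\boldsymbol\gamma^l$. Write $\mathbf q=(\mathbf q^0,\mathbf q^1,\mathbf q^2)$. Since $\mathbf U$ has at most $K$ columns, Lemma 2 gives

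$$I(\boldsymbol\xi;\mathbf q)\le\sum_l\big(h(\mathbf q^l)-h(\boldsymbol\gamma^l)\big)\lesssim K.$$

Write $\boldsymbol\xi=\boldsymbol\xi^\flat+\mathbf u$ with $\boldsymbol\xi^\flat=50\lfloor\boldsymbol\xi/50\rfloor$, and let $\mathcal F$ be generated by $(\boldsymbol\xi^\flat,\mathbf q)$. Under the product exponential law, the two summands are independent and $\mathbf u$ has law $\rho^{\otimes2n}$. By the chain rule, the conditional law of $\mathbf u$ given $\mathcal F$ has expected relative entropy at most $\mathrm{KL}(\boldsymbol\xi)+I(\boldsymbol\xi;\mathbf q)\lesssim K$ from $\rho^{\otimes2n}$. Applying (c) conditionally, we obtain $\bar{\mathbf u}\sim\rho^{\otimes2n}$, independent of $\mathcal F$, with $\mathbb E\|\mathbf u-\bar{\mathbf u}\|^2\lesssim K$.

Form $\bar{\mathbf s}^l$ from $\boldsymbol\xi^\flat+\bar{\mathbf u}$ in the same way as $\mathbf s^l$ from $\boldsymbol\xi$. Set $\bar{\mathbf y}^l=\mathbf B\bar{\mathbf s}^l+\mathbf U\mathbf q^l$. Since $\mathbf y^l=\mathbf B\mathbf s^l+\mathbf U(\mathbf q^l-\boldsymbol\gamma^l)$,

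$$\mathbb E\|\bar{\mathbf y}^l-\mathbf y^l\|^2\lesssim K\qquad(l=0,1,2). \tag{8}$$

Let $\bar{\mathbf d}^l=\bar{\mathbf y}^0-\bar{\mathbf y}^l$ for $l=1,2$. Given $\mathcal F$, the variables $\bar d^1_i$ and $\bar d^2_i$ are independent and log-concave. Their variances are a fixed positive constant times

$$v_i=\sum_{j\in\mathcal I}b_{ij}^2\qquad\text{and}\qquad v_i'=\sum_{j\notin\mathcal I}b_{ij}^2,$$

respectively. Both numbers are at most $C_0^2$. Therefore (a), followed by (8) and Lemma 3, gives

$$\sum_i\min(v_i,v_i')\lesssim\sum_i\mathbb E\min(1,|\bar d_i^1|,|\bar d_i^2|)^2\lesssim K .$$

The bound on the first sum is trivial if $\mathcal I$ or $\mathcal I^c$ is empty. Now average it over all subsets $\mathcal I$. For a nonzero row, $\min(v_i,v_i')\ge v_iv_i'/(v_i+v_i')$, and the average of the right side is

$$\frac{\sum_{j\ne j'}b_{ij}^2b_{ij'}^2}{4\sum_jb_{ij}^2}\ge\frac14\Big(\sum_jb_{ij}^2-\max_jb_{ij}^2\Big).$$

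This proves the first assertion.

For the second, take $\mathcal I=\{1\}$ and let $\epsilon_i^2=\mathbb E(\bar y_i^0-y_i)^2$. Then $\mathbb E(\bar y_i^0)_-\le\epsilon_i$ and $\mathbb E\bar y_i^0\le1+\epsilon_i$. The variable $\bar u_j$ is independent of $\bar y_i^0-b_{ij}\bar u_j$, and its mean $m$ lies in $(0.99,1)$. By Jensen's inequality,

$$2\epsilon_i\ge\mathbb E\big(b_{ij}(\bar u_j-m)+1\big)_- .$$

If $b_{ij}>1.05$, the event $\bar u_j\le0.01$ bounds the right side below by a positive absolute constant. If $b_{ij}<-0.05$, the event $\bar u_j\ge41$ does so. Since $\sum_i\epsilon_i^2\lesssim K$ by (8), there are at most $CK$ such rows. □

**Lemma 5.** *For some permutation matrix $\mathbf P$, we have $\mathbf P\mathbf G=\mathbf I+\boldsymbol\Lambda_0+\mathbf E_0+\mathbf L_0$, where $\boldsymbol\Lambda_0$ is diagonal and*

$$\|\boldsymbol\Lambda_0\|\le0.1,\qquad\|\mathbf E_0\|\le0.1,\qquad\|\mathbf E_0\|_F^2+\operatorname{rank}\mathbf L_0\lesssim K.$$

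**Proof.** Write $\mathbf M\approx\mathbf M'$ if $\mathbf M-\mathbf M'=\mathbf E+\mathbf L$ with $\|\mathbf E\|_F^2+\operatorname{rank}\mathbf L\lesssim K$. We use this relation only a bounded number of times. By Weyl's inequality, a matrix $\mathbf M\approx0$ has at most $CK$ singular values above any fixed positive absolute constant. If also $\|\mathbf M\|\lesssim1$, then $\|\mathbf M\|_F^2\lesssim K$.

Form $\mathbf Z$ from $\mathbf B$ by keeping one entry of largest modulus in each row, and then setting the exceptional rows of Lemma 4 to zero. Then $\mathbf G\approx\mathbf Z$. At most $K$ singular values of $\mathbf G$ are below $1/C_0$. So, by Weyl's inequality, at most $CK$ singular values of $\mathbf Z$ are below $1/(2C_0)$.

The columns of $\mathbf Z$ have disjoint supports, so their norms are its singular values. Also, $\mathbf Z$ has at most $n$ nonzero entries. Thus all but $CK$ columns contain exactly one nonzero entry, of modulus at least $1/(2C_0)$, and these entries lie in distinct rows. Changing the other columns, we obtain

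$$\mathbf P\mathbf G\approx\boldsymbol\Lambda=\operatorname{diag}(\lambda_i),\qquad\lambda_i\in[-0.05,1.05],\quad|\lambda_i|\ge1/(2C_0).$$

Permuting the coordinates of $\mathbf y$ preserves the hypotheses, so assume $\mathbf P=\mathbf I$. Let $\mathbf B'$ be the matrix constructed from $\mathbf G^{-1}$ as $\mathbf B$ was from $\mathbf G$. The identity

$$\mathbf G^{-1}-\boldsymbol\Lambda^{-1}=\mathbf G^{-1}(\boldsymbol\Lambda-\mathbf G)\boldsymbol\Lambda^{-1}$$

shows that $\mathbf B'\approx\boldsymbol\Lambda^{-1}$. Both matrices have bounded norm, so $\|\mathbf B'-\boldsymbol\Lambda^{-1}\|_F^2\lesssim K$. By Lemma 4 for $\mathbf B'$, all but $CK$ indices satisfy $1/\lambda_i\in[-0.1,1.1]$. For these indices, $|\lambda_i-1|\le0.1$.

Reset the other $\lambda_i$ to 1, which changes $\boldsymbol\Lambda$ by a matrix of rank at most $CK$. Finally, move the singular values of the Frobenius part that exceed $0.1$ into the low-rank part. □

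### A.4. Proof of Theorem 1

Assume that $\mathbf P=\mathbf I$ in Lemma 5. Put $\mathbf M=\mathbf G-\mathbf I$ and $\delta=\mathbb E\|\mathbf M\mathbf s\|_1\le2n$. We must show that $\delta\lesssim K$.

*Step 1. Determinants.* Let the $k\lesssim K$ columns of $\mathbf V$ be an orthonormal basis of the row space of $\mathbf L_0$. Set

$$\mathbf E=\mathbf M(\mathbf I-\mathbf V\mathbf V^{\rm T})=(\boldsymbol\Lambda_0+\mathbf E_0)(\mathbf I-\mathbf V\mathbf V^{\rm T}).$$

Then $\|\mathbf E\|\le0.2$ and $\|\mathbf E-\boldsymbol\Lambda_0\|_F^2\lesssim K$. Put $\ell_i=\log(1+E_{ii})$.

Each principal submatrix of $\mathbf I+\mathbf E$ equals its diagonal part times a matrix $\mathbf I+\mathbf O$. Here $\mathbf O$ has zero diagonal, $\|\mathbf O\|\le1/2$ and $\|\mathbf O\|_F^2\lesssim K$. The power series of the logarithm gives $|\log\det(\mathbf I+\mathbf O)|\le\|\mathbf O\|_F^2$. So, for every index set $\mathcal R$,

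$$\Big|\log\det(\mathbf I+\mathbf E)_{\mathcal R\mathcal R}-\sum_{i\in\mathcal R}\ell_i\Big|\lesssim K. \tag{9}$$

Since $\mathbf G=\mathbf I+\mathbf E+\mathbf M\mathbf V\mathbf V^{\rm T}$, the matrix determinant lemma and (6) give

$$|\det\mathbf G|\le\det(\mathbf I+\mathbf E)\prod_{j\le k}\big(1+1.25(1+\sigma_j)\big)\le e^{CK}\det(\mathbf I+\mathbf E).$$

Together with (9) and $\log|\det\mathbf G|\ge-K$, this yields

$$\sum_i\ell_i\ge-CK. \tag{10}$$

*Step 2. Observing the low-rank part.* If $k=0$, this step is omitted and $\mathbf x,\mathbf q$ below are zero. Otherwise, let $F(\mathbf x)=\|\mathbf M\mathbf V\mathbf x\|_1$. Draw $\mathbf x\in\mathbb R^k$, independently of $\mathbf s$, from the even log-concave density

$$Z^{-1}\exp\big(-F(\mathbf x)-\|\mathbf x\|^2/2\big).$$

Clearly $h(\mathbf x)\ge\log Z$. Differentiating $\int e^{-tF(\mathbf x)-t^2\|\mathbf x\|^2/2}d\mathbf x=t^{-k}Z$ at $t=1$ gives

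$$\mathbb EF(\mathbf x)+\mathbb E\|\mathbf x\|^2=k. \tag{11}$$

To bound $Z$ below, put $\eta=1/32$ and let $\boldsymbol\gamma$ be standard Gaussian in $\mathbb R^k$. A change of scale gives

$$Z\ge\eta^k(2\pi)^{k/2}\,\mathbb Ee^{-\eta F(\boldsymbol\gamma)}. \tag{12}$$

Let $\mathbf v$ be the sum of four independent copies of $\mathbf s$ with signs $+,-,+,-$. Let $\mathbf v_0$ be the same sum of product exponential vectors. Then $\mathrm{KL}(\mathbf v\|\mathbf v_0)\le4K$ and $\mathbb E\|\mathbf M\mathbf v\|_1\le4\delta$. By (5),

$$\mathbb Ee^{-\eta\|\mathbf M\mathbf v_0\|_1}\ge e^{-\delta/8-4K}. \tag{13}$$

We next use a Gaussian mixture representation, in the manner of [18]. The coordinates of $\mathbf v_0$ have characteristic function $(1+t^2)^{-2}$. So $\mathbf v_0$ is conditionally centered Gaussian with covariance $\operatorname{diag}(2\Gamma_j)$, where the $\Gamma_j$ are independent $\mathrm{Gamma}(2,1)$ variables. Put

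$$\boldsymbol\Sigma=\operatorname{diag}(\min(1,2\Gamma_j)),\qquad\mathbf Q=\mathbf V^{\rm T}\boldsymbol\Sigma^{-1}\mathbf V\succeq\mathbf I.$$

We have $\boldsymbol\Sigma\succeq\mathbf V\mathbf Q^{-1}\mathbf V^{\rm T}$, because $\boldsymbol\Sigma^{-1/2}\mathbf V\mathbf Q^{-1}\mathbf V^{\rm T}\boldsymbol\Sigma^{-1/2}$ is an orthogonal projection. The Gaussian density with covariance $\mathbf Q^{-1}$ is at most $\sqrt{\det\mathbf Q}$ times the standard one. Hence (d) gives

$$\mathbb Ee^{-\eta\|\mathbf M\mathbf v_0\|_1}\le\mathbb E\sqrt{\det\mathbf Q}\cdot\mathbb Ee^{-\eta F(\boldsymbol\gamma)}.$$

By the Cauchy–Binet formula and independence, $\mathbb E\det\mathbf Q=(\mathbb E\Sigma_{11}^{-1})^k\le(3/2)^k$. Combining this with (12) and (13), we get $h(\mathbf x)\ge-\delta/8-CK$.

Now set $\mathbf q=\mathbf V^{\rm T}\mathbf s+\mathbf x$. By Lemma 2 and (11), $I(\mathbf s;\mathbf q)=h(\mathbf q)-h(\mathbf x)\le\delta/8+CK$. Therefore

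$$h(\mathbf s\mid\mathbf q)\ge n-\delta/8-CK. \tag{14}$$

*Step 3. Comparing the two vectors.* Put $\mathbf w=\mathbf M\mathbf V\mathbf x$ and

$$\hat{\mathbf y}=\mathbf y+\mathbf w=\mathbf s+\mathbf E\mathbf s+\mathbf M\mathbf V\mathbf q .$$

Each $w_i$ is symmetric, log-concave and independent of $\mathbf s$. By (a) and (11), the standard deviations $\omega_i$ of the $w_i$ satisfy $\sum_i\omega_i\le8k$.

For each $i$, fix one of the three choices $z_i=s_i$, $z_i=\hat y_i$ or $z_i=\min(s_i,\hat y_i)$. We claim that

$$h(z_i)\le\mathbb Ez_i+2\omega_i+\mathrm{KL}(y_i). \tag{15}$$

If $\omega_i=0$, then $z_i\ge0$ and the claim is immediate. Otherwise, (5) with the function $t_++t_-/\omega_i$ gives

$$h(z_i)\le\log(1+\omega_i)+\mathbb Ez_i+(1+1/\omega_i)\,\mathbb E(z_i)_- .$$

Here $(z_i)_-\le(y_i+w_i)_-$, so $\mathbb E(z_i)_-\le\omega_i/2$. On $t\ge0$, the function $f(t)=\mathbb E(t+w_i)_-/\omega_i$ takes values in $[0,1/2]$ and has integral $\omega_i/4$. Using (5) and $e^f\le1+2f$, we get

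$$\mathbb E(z_i)_-/\omega_i\le\mathbb Ef(y_i)\le\mathrm{KL}(y_i)+\omega_i/2 .$$

This proves (15).

We can write $\mathbf z=\mathbf s+\psi(\mathbf E\mathbf s+\mathbf M\mathbf V\mathbf q)$, where each coordinate of $\psi$ is $0$, $t$ or $\min(0,t)$. For fixed $\mathbf q$, this is a piecewise affine injective function of $\mathbf s$, because $\psi$ is 1-Lipschitz and $\|\mathbf E\|\le0.2$. Almost everywhere, its Jacobian is $\det(\mathbf I+\mathbf E)_{\mathcal R\mathcal R}$, where $\mathcal R=\mathcal R(\mathbf s,\mathbf q)$ indexes the coordinates in which $\hat y_i$ is used. Thus

$$h(\mathbf z\mid\mathbf q)=h(\mathbf s\mid\mathbf q)+\mathbb E\log\det(\mathbf I+\mathbf E)_{\mathcal R\mathcal R}.$$

Also, $h(\mathbf z\mid\mathbf q)\le\sum_ih(z_i)$ and $\sum_i\mathrm{KL}(y_i)\le K$. From (9), (14) and (15), it follows that

$$\sum_i\mathbb Ez_i\ge n-\delta/8-CK+\mathbb E\sum_{i\in\mathcal R}\ell_i . \tag{16}$$

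First choose $z_i=\hat y_i$ when $\ell_i>0$, and $z_i=s_i$ otherwise. The left side of (16) equals $n$, so $\sum_i(\ell_i)_+\le\delta/8+CK$. By (10), we also have $\sum_i(\ell_i)_-\le\delta/8+CK$.

Next choose $z_i=\min(s_i,\hat y_i)$ for all $i$. By Jensen's inequality, the left side of (16) satisfies

$$\sum_i\mathbb Ez_i=n-\tfrac12\mathbb E\|\hat{\mathbf y}-\mathbf s\|_1\le n-\delta/2 .$$

The right side is at least $n-\delta/4-CK$. Hence $\delta\lesssim K$, as required. □

## Appendix B

**Proof of Lemma 1.** We use the Gamma rescaling employed for simplex learning in [8]. Let $\tilde{\mathbf s}\sim\mu$, and let $\Gamma\sim\mathrm{Gamma}(n,1)$ be independent of it. Put $\boldsymbol\xi=\Gamma\tilde{\mathbf s}$ and $\boldsymbol\zeta=\mathbf G\boldsymbol\xi$. This rescaling sends the uniform law to the product exponential law. Hence

$$h(\boldsymbol\xi)=n-D(\mu),\qquad h(\boldsymbol\zeta)=n-D(\mu)+\log|\det\mathbf G| .$$

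The means $\alpha_i=\mathbb E\xi_i$ and $\beta_i=\mathbb E\zeta_i$ are positive, with $\sum_i\alpha_i=n$ and $\sum_i\beta_i\le n$. Put $s_i=\xi_i/\alpha_i$, $y_i=\zeta_i/\beta_i$ and $\varphi(t)=t-1-\log t\ge0$. The vectors $\mathbf s,\mathbf y$ satisfy the hypotheses of Theorem 1, with $K=\kappa+\sum_i\log(\alpha_i\beta_i)$. Therefore

$$K+\sum_i\big(\varphi(\alpha_i)+\varphi(\beta_i)\big)\le\kappa .$$

After permuting the outputs, the numbers $\epsilon_i=\mathbb E|y_i-s_i|\le2$ satisfy $\sum_i\epsilon_i\lesssim\kappa$.

If $\alpha_i\le2$ and $\beta_i\ge1/2$, take $\lambda_i=\alpha_i/\beta_i\le4$. Then $\mathbb E|\lambda_i\zeta_i-\xi_i|\le2\epsilon_i$. Otherwise, take $\lambda_i=\min(1,\alpha_i/\beta_i)$. Then

$$\mathbb E|\lambda_i\zeta_i-\xi_i|\le2\alpha_i\lesssim\varphi(\alpha_i)+\varphi(\beta_i).$$

Summing and dividing by $\mathbb E\Gamma=n$ proves the first bound.

For the second, $\mathbb E|\zeta_i-\xi_i|\le\epsilon_i+|\alpha_i-1|+|\beta_i-1|$. We have $\sum_i\epsilon_i\le\min(2n,C\kappa)\lesssim\sqrt{n\kappa}$. Since $(t-1)^2\le2(t+1)\varphi(t)$, the Cauchy–Schwarz inequality bounds each of the other two sums by $2\sqrt{n\kappa}$. Dividing by $n$ completes the proof. □

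**Proof of Theorem 2.** Let $\mathbf W$ be feasible and nonsingular. Then $\mathbf G=\mathbf W\mathbf A$ maps $\operatorname{conv}\tilde{\mathbf S}$ into $\Delta$, and $J(\mathbf W\tilde{\mathbf X})=|\det\mathbf G|\,J(\tilde{\mathbf S})$. Lemma 1 applies to $\mu_{\mathbf S}$ with

$$\kappa=-\log\big(J(\tilde{\mathbf S})J(\mathbf W\tilde{\mathbf X})\big).$$

For an optimal solution, $|\det\mathbf G|\ge1$, so $\kappa\le2\log(1/J)$. □

## Appendix C

**Proof of Theorem 3.** Put $p=\lfloor n/2\rfloor$ and choose $\theta\in(0,1/4]$ with $(1-2\theta)^p=J_0$. Then $\log(1/J_0)\le4p\theta$. Let $\mathbf X$ be block diagonal with $p$ copies of (4), and with a final entry 1 if $n$ is odd. The factorizations $(\mathbf A,\mathbf S)=(\mathbf I,\mathbf X)$ and $(\mathbf X,\mathbf I)$ have JCD equal to $J_0$ and 1, respectively.

Let $\boldsymbol\zeta$ have independent standard exponential coordinates, and put $\mathbf y=\mathbf W\mathbf X\boldsymbol\zeta$. Fix scalings and permutations for both factorizations. By Gamma rescaling, the two error integrals are

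$$r_1=\frac1n\sum_j\mathbb E\big|\lambda_jy_{\pi(j)}-(\mathbf X\boldsymbol\zeta)_j\big|,\qquad r_2=\frac1n\sum_l\mathbb E\big|\lambda'_ly_{\pi'(l)}-\zeta_l\big| .$$

Take $j\le2p$, and choose $l$ with $\pi'(l)=\pi(j)$. Denote the two corresponding summands by $a$ and $b$. If $a,b\le1/2$, then

$$\lambda_j\mathbb E|y_{\pi(j)}|\le3/2,\qquad\lambda_l'\mathbb E|y_{\pi(j)}|\ge1/2 .$$

So $c=\lambda_j/\lambda'_l\le3$, and

$$a+3b\ge\mathbb E|(\mathbf X\boldsymbol\zeta)_j-c\zeta_l|\ge\theta\log2 .$$

For the last inequality, note that $(\mathbf X\boldsymbol\zeta)_j$ contains an exponential variable other than $\zeta_l$ with coefficient at least $\theta$, and that $\min_t\mathbb E|\zeta_1-t|=\log2$. The bound $a+3b\ge\theta\log2$ is trivial if $a$ or $b$ exceeds $1/2$.

Summing over $j$ gives $r_1+3r_2\ge2p\theta(\log2)/n$. Taking infima, the larger of the two errors is at least $(\log2)\log(1/J_0)/(8n)$, which exceeds the stated bound. □

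## Appendix D

**Proof of Theorem 4.** We describe the solution approximately by a short message and bound the information that this message carries, as in [19]. Put $\hat{\mathbf G}=\hat{\mathbf W}\mathbf A$ and $\varepsilon=1/N$. All ties below are broken by a fixed measurable rule.

Almost surely, $\tilde{\mathbf S}$ has rank $n$. Choose a set $\tau$ of $n$ columns that maximizes $|\det\tilde{\mathbf S}_\tau|$. By Cramer's rule, $\mathbf c^t=\tilde{\mathbf S}_\tau^{-1}\tilde{\mathbf s}^t$ satisfies $\|\mathbf c^t\|_\infty\le1$ for every $t$. The matrix

$$\mathbf H=\Big((1-\varepsilon)\mathbf I+\frac\varepsilon n\mathbf 1\mathbf 1^{\rm T}\Big)\hat{\mathbf G}\tilde{\mathbf S}_\tau$$

has entries in $[0,1]$, and $\mathbf H\mathbf c^t=(1-\varepsilon)\hat{\mathbf G}\tilde{\mathbf s}^t+(\varepsilon/n)\mathbf 1$.

Round the entries of $\mathbf H$, one at a time, to neighboring multiples of $\varepsilon/n^2$. The determinant is affine in each entry, so this can be done without decreasing its modulus. The result $\mathbf H'$ satisfies $\|(\mathbf H'-\mathbf H)\mathbf c^t\|_\infty\le\varepsilon/n$. Thus $\mathbf G'=(1+\varepsilon)^{-1}\mathbf H'\tilde{\mathbf S}_\tau^{-1}$ satisfies, for all $t$,

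$$\mathbf G'\tilde{\mathbf s}^t\ge0,\quad\mathbf 1^{\rm T}\mathbf G'\tilde{\mathbf s}^t\le1,\quad\|(\mathbf G'-\hat{\mathbf G})\tilde{\mathbf s}^t\|_1\le4\varepsilon,\quad\log|\det\mathbf G'|\ge-3n\varepsilon. \tag{17}$$

The message $m=(\tau,\mathbf H')$ takes at most $L=N^n(n^2N+1)^{n^2}$ values, and $\log L\lesssim n^2\log N$. Let $\mathcal G$ be generated by $(m,\tilde{\mathbf S}_\tau)$, so that $\mathbf G'$ is $\mathcal G$-measurable. For a fixed message $m_0$ with index set $\tau_0$, put $p_{m_0}=\Pr(m=m_0\mid\tilde{\mathbf S}_{\tau_0})$. Then

$$\mathbb E(1/p_m)=\sum_{m_0}\mathbb E\big(1_{\{m=m_0\}}/p_{m_0}\big)\le L .$$

Let $f$ be the density of $\mu$ with respect to the uniform law. Given $\mathcal G$, the samples outside $\tau$ have joint density at most $p_m^{-1}\prod_{t\notin\tau}f(\tilde{\mathbf s}^t)$. Let $\mu'$ be the average of their conditional marginal laws. Convexity and superadditivity of relative entropy, followed by Jensen's inequality, give

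$$(N-n)\,\mathbb ED(\mu')\le\log L+\mathbb E\sum_{t\notin\tau}\log f(\tilde{\mathbf s}^t)\le\log L+ND(\mu)+n\log N .$$

The last step uses

$$\mathbb E\sum_{t\in\tau}\log\frac1{f(\tilde{\mathbf s}^t)}\le n\log\mathbb E\sum_{t=1}^N\frac1{f(\tilde{\mathbf s}^t)}\le n\log N .$$

Since $N\ge2n$, we obtain $\mathbb ED(\mu')\lesssim D(\mu)+n^2\log N/N$.

By (17), Lemma 1 applies almost surely to $\mu'$ and $\mathbf G'$. It provides $\mathcal G$-measurable $\mathbf P$ and $\boldsymbol\Lambda$, with $\|\boldsymbol\Lambda\|\le4$, such that

$$\mathbb E\,\frac1{N-n}\sum_{t\notin\tau}\|\boldsymbol\Lambda\mathbf P\mathbf G'\tilde{\mathbf s}^t-\tilde{\mathbf s}^t\|_1\lesssim\frac{D(\mu)}n+\frac{n\log N}N .$$

Replacing $\mathbf G'$ by $\hat{\mathbf G}$ adds at most $16/N$, by (17). The samples in $\tau$ contribute at most $5n/N$ to the empirical error. This proves the theorem. □
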